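# Exact sparse estimation with few measurements: the price of a fixed design

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how far the known lower bounds on the scaled minimax risk of sparse regression can be improved when the design is a fixed, normalized $n\times p$ matrix. The signal has at most $s$ non-zero entries, each of size at least $a$. Estimation is called exact if the minimax risk is $(1+o(1))\sigma^2s$. Throughout, $s\to\infty$ and $s/p\to0$.

When $s\log(p/s)/n\to c\in(0,\infty)$, we find the sharp threshold in $a$ for a typical Gaussian matrix held fixed, and we bound from below the threshold of every matrix. Both values lie strictly above the channel capacity threshold, which suffices when the risk is averaged over the design. Their ratio tends to one as $c\to0$ and as $c\to\infty$. In the second limit, fixing the design costs exactly a factor $e$ in $a^2$.

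For unrestricted $a$, exact estimation requires $n/s\to\infty$ and $n\ge(1-o(1))\,s\log(p/s)/\log s$. These conditions become sufficient when $1-o(1)$ is replaced by $2+\epsilon$.

## 1 Introduction

### 1.1 Statement of the problem

Consider the model
$$Y=X\beta+\sigma\xi,\qquad \xi\sim\mathcal N(0,\mathbb I_n),\tag{1}$$
with known $\sigma>0$ and a known deterministic design $X\in\mathbb R^{n\times p}$. Let $\mathcal X_{n,p}$ be the set of designs with $\|X\|_F^2\le p$, which includes all designs with unit columns. The signal belongs to
$$\Omega^p_{s,a}=\{\beta\in\mathbb R^p:\ |S_\beta|\le s,\ \ |\beta_j|\ge a\ \text{ for all } j\in S_\beta\},$$
where $S_\beta$ is the support of $\beta$. Ndaoud [1] introduced the scaled minimax risk
$$\phi_X(s,a)=\inf_{\hat\beta}\sup_{\beta\in\Omega^p_{s,a}}\mathbf E_\beta\|\hat\beta-\beta\|^2,$$
and called estimation *exact* when $\phi_X(s,a)/(\sigma^2s)\to1$.

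Theorems 2 and 3 of [1] are lower bounds for an arbitrary deterministic design. For unit columns, the first gives $\phi_X\ge\sigma^2s$. The second rules out exact estimation below the scale $\sigma\sqrt{2\log(p/s)}$, under a mild condition on $s$. Both depend on $X$ only through its column norms, so they do not see the number of measurements. This leads to three questions.

- How much can the critical scale be raised, for all designs at once, when $n\asymp s\log(p/s)$?
- How small can $n$ be if the bound $\sigma^2s$ is to be attained at some scale?
- Is the best fixed design as good as a random one?

Limits are taken as $p\to\infty$, always with $s\to\infty$ and $s/p\to0$. The *critical regime* is
$$c_n:=\frac{s\log(p/s)}{n}\to c\in(0,\infty),\qquad \rho_n:=\frac{sa^2}{n\sigma^2}\to\rho\in(0,\infty).\tag{2}$$
In these units, the critical scale of [1] is $\rho=2c$.

**Notation.** We write $\ell=\log(p/s)$. For a set $A$ of indices, $X_A$ is the corresponding submatrix, $P_A$ is the projector on its span, and $P_A^\perp=\mathbb I_n-P_A$. The vector $b^A(y)\in\mathbb R^p$, supported on $A$, holds the least squares coefficients of $y$ on $X_A$. Its restriction to $T$ is $b_T^A(y)$. A *Gaussian design* has i.i.d. $\mathcal N(0,1/n)$ entries. With probability tending to one, it enters $\mathcal X_{n,p}$ after a rescaling by $1+o(1)$, which affects none of our statements.

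### 1.2 Related literature

- The bounds of [1] are attained for the orthogonal design. Ndaoud [2] matches them when a restricted isometry constant tends to zero, which holds for sub-Gaussian designs if $c_n\to0$. Zhang et al. [3] obtain the oracle rate above a constant multiple of the critical scale.
- Candès and Davenport [4] bound the risk over all sparse vectors, for every design, up to a constant. Verzelen [5] shows that this risk grows exponentially in $c_n$, with an unspecified constant in the exponent.
- Fano's inequality and the capacity of the Gaussian channel give the necessary condition $2c\le\log(1+\rho)$ for support recovery; see [6, 7]. Reeves, Xu and Zadik [8] show that it is sharp for almost full recovery of binary signals when the error is averaged over a Gaussian design. We write $\rho_0(c)=e^{2c}-1$ for this capacity threshold.
- Dueck [9] showed that maximal and average error can give different capacity regions for multiple access channels. Section 4 exhibits a phenomenon of this kind in sparse regression.

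To our knowledge, no threshold above $\rho_0$ was known to hold for all designs in regime (2), and the threshold of a fixed Gaussian design was not known there.

### 1.3 Main contribution

We define two explicit functions $\rho_-$ and $\rho_+$ that satisfy, for every $c>0$,
$$2c<\rho_0(c)<\rho_-(c)\le\rho_+(c).$$

In regime (2), every design in $\mathcal X_{n,p}$ has risk at least of order $\sigma^2s\ell$ when $\rho<\rho_-(c)$ (Theorem 3). A typical fixed Gaussian design has a sharp transition at $\rho_+(c)$, from this order to exact estimation (Theorem 4). The critical scale of [1] can therefore be raised to $\rho_-$, and it cannot be raised past $\rho_+$. Some rounded values follow.

| $c$ | bound of [1] | capacity $\rho_0$ | every design, $\rho_-$ | fixed Gaussian, $\rho_+$ |
|---|---|---|---|---|
| 0.25 | 0.5 | 0.65 | 0.74 | 0.80 |
| 0.5 | 1 | 1.72 | 2.23 | 2.49 |
| 1 | 2 | 6.39 | 10.8 | 11.6 |
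| 2 | 4 | 53.6 | 122 | 125 |

As $c\to\infty$, both $\rho_-$ and $\rho_+$ are equivalent to $e\,\rho_0$. The reason for the loss is that every matrix sends many sparse vectors to images of unusually small norm, and a least favorable prior can concentrate on them.

We also determine, within a factor 2, the smallest $n$ that allows exact estimation at some scale (Corollary 1 and Theorem 5). For example, if $s=\lfloor p^\alpha\rfloor$ with $0<\alpha<1$, the condition $n/s\to\infty$ is necessary and sufficient. All proofs are in the Appendix.

## 2 Lower bounds that depend on the number of measurements

Let $\pi$ be the uniform distribution on the vectors with exactly $s$ non-zero entries, each equal to $\pm a$. For $\lambda>0$, set
$$Z_X(\lambda)=\mathbb E_\pi\exp\Big(-\frac{\lambda\|X\beta\|^2}{2\sigma^2}\Big).$$
The mean of $Z_X(\lambda)$ over a Gaussian design is $(1+\lambda\rho_n)^{-n/2}$. Our main tool is a non-asymptotic comparison of every design with this value.

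**Theorem 1.** *Let $s$ be even, with $2\le s\le p/16$. For all $X\in\mathcal X_{n,p}$, $a>0$ and $\lambda>0$,*
$$Z_X(\lambda)\ \ge\ 2^{-s}e^{-n/(2s)}(1+\lambda\rho_n)^{-n/2}-(81s/p)^{s/2}.$$

We derive two lower bounds. The first concerns estimation on a known support, and holds at every scale.

**Theorem 2.** *Let $X\in\mathcal X_{n,p}$, $a>0$ and $s\ge2$. If $n<s$, then $\phi_X(s,a)=\infty$. If $s\le n\le p$, then*
$$\phi_X(s,a)\ge\sigma^2s\exp\Big(\frac{s-1}{2}\Big(\frac1n-\frac1p\Big)\Big).$$
*If $s\le n$, $s$ is even and $z:=\frac sn\log\frac{p}{648s}-1>0$, then $\phi_X(s,a)\ge\sigma^2(e^z-1)/(z+3)$.*

**Corollary 1.** *If some sequence of designs in $\mathcal X_{n,p}$ allows exact estimation at some sequence of scales, then $n/s\to\infty$ and $n\ge(1-o(1))\,s\ell/\log s$.*

The second bound concerns the cost of finding the support. Define
$$J(\lambda,z)=\max_{0\le u\le z/\lambda}\{z-\lambda u+\log(1+u)\}.$$

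**Lemma 1.** *Assume (2), and fix $\lambda,z>0$ with $J(\lambda,z)<2c$. There is $\theta>0$ such that, for large $p$, every matrix $X$ with $Z_X(\lambda)\ge e^{-nz/2}$ satisfies*
$$\inf_{\hat S}\sup_{\beta\in\Omega^p_{s,a}}\mathbf P_\beta\big(|\hat S\triangle S_\beta|>\theta s\big)\ge\theta,\qquad \phi_X(s,a)\ge\frac{\theta^2sa^2}{4}.\tag{3}$$

On $(0,1]$, the function $J(\cdot,c)$ decreases continuously and strictly from $\infty$ to $c$. Let $\lambda_c$ solve $J(\lambda_c,c)=2c$, and set
$$\rho_-(c)=\frac{e^c-1}{\lambda_c}.$$
Explicitly, $\lambda_c=c/(e^{2c}-1)$ if $c\le1-e^{-2c}$, that is, up to $c\approx0.797$. For larger $c$, $\lambda_c$ is the root in $(0,1)$ of $\lambda-1-\log\lambda=c$.

**Theorem 3.** *Assume (2) with $\rho<\rho_-(c)$. There is $\theta>0$ such that, for large $p$, (3) holds for every $X\in\mathcal X_{n,p}$.*

Under (2) we have $a^2\asymp\sigma^2\ell$. Below $\rho_-$, the risk of every design is thus at least of order $\sigma^2s\ell$, and almost full recovery of the support fails too.

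## 3 Designs that allow exact estimation

Define
$$R(\rho)=\min_{v>0}\Big\{\frac{\rho v^2}{2}+v-1-\log v\Big\}.$$
This function is concave and increasing, and $R(0)=0$. Writing $\rho=d(1+d)$ with $d>0$, the minimum is attained at $v=1/(1+d)$, so
$$R(\rho)=\log(1+d)-\frac{d}{2(1+d)}.$$
Let $\rho_+(c)$ be the solution of $R(\rho)=c$.

Our estimator is best subset selection among the sets whose fitted coefficients are large. Fix $\epsilon\in(0,1/2)$. Call a set $A$ *admissible* if $|A|\le s$ and
$$\#\{j\in A:\ |b^A_j(Y)|<(1-\epsilon)a\}\le s/\ell^2 .$$
Let $\hat A$ minimize $\|P_A^\perp Y\|$ over admissible sets. Let $\tilde\beta$ minimize $\|Y-Xb\|$ over all $s$-sparse $b$. Set
$$\hat\beta=\begin{cases}b^{\hat A}(Y)&\text{if }\|P^\perp_{\hat A}Y\|^2\le2n\sigma^2,\\ \tilde\beta&\text{otherwise.}\end{cases}\tag{4}$$

In the next two theorems, the design is drawn once and then held fixed. The worst signal may depend on it.

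**Theorem 4.** *Assume (2), and let $X$ be a Gaussian design.*

*(i) If $\rho>\rho_+(c)$, then $\phi_X(s,a)/(\sigma^2s)\to1$ in probability. The estimator (4) attains this limit for every small enough fixed $\epsilon$.*

*(ii) If $\rho<\rho_+(c)$, there is $\theta>0$ such that, with probability tending to one, (3) holds and $\phi_X(s,a)\asymp\sigma^2s\ell$.*

At larger scales, far fewer measurements suffice.

**Theorem 5.** *Let $X$ be a Gaussian design. Assume that $n/s\to\infty$, that $n\ge(2+\epsilon)s\ell/\log s$ for a fixed $\epsilon>0$, and that $a\ge\sigma s\sqrt n$. Then $\phi_X(s,a)/(\sigma^2s)\to1$ in probability.*

**Remark 1.** Theorem 5 allows $c_n\to\infty$. The proof of Theorem 2 shows that the smallest $s$-sparse eigenvalue of every design in $\mathcal X_{n,p}$ then tends to zero. So exact estimation, uniformly over $\Omega^p_{s,a}$, does not require this eigenvalue to stay bounded away from zero.

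## 4 Fixed versus randomized designs

We first compare the thresholds.

**Proposition 1.** *For all $c>0$, we have $\rho_0(c)<\rho_-(c)\le\rho_+(c)$. Moreover, $\rho_\pm(c)\sim2c$ as $c\to0$, and $\rho_\pm(c)\sim e\,\rho_0(c)$ as $c\to\infty$.*

The next statement is expected in view of [7, 8]. We prove it so that the comparison is made on the same class and for the same loss.

**Proposition 2.** *Assume (2) with $\rho>\rho_0(c)$, and let $X$ be a Gaussian design independent of $\xi$. Some estimator satisfies*
$$\sup_{\beta\in\Omega^p_{s,a}}\mathbf E_X\mathbf E_\beta\|\hat\beta-\beta\|^2\le(1+o(1))\sigma^2s.$$

Above capacity, there are therefore three ranges.

1. *Randomization is needed:* $\rho_0<\rho<\rho_-$. A random design gives exact estimation on average for each signal, while every fixed design in $\mathcal X_{n,p}$ loses a factor at least of order $\ell$ on some signal.
2. *A typical Gaussian matrix fails:* $\rho_-<\rho<\rho_+$. We do not know whether another fixed design succeeds.
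3. *A typical Gaussian matrix succeeds:* $\rho>\rho_+$.

## 5 Conclusion

The lower bounds of [1] can be strengthened for all designs once the number of measurements is taken into account. In regime (2), the gain in $a^2$ is exponential in $c$, and the resulting threshold exceeds the capacity threshold. Its leading constant is optimal as $c\to0$ and as $c\to\infty$.

Two gaps remain: the interval $[\rho_-,\rho_+]$ at fixed $c$, and the factor 2 between Corollary 1 and Theorem 5. The estimator (4) uses $s$, $a$ and $\sigma$, and requires an exhaustive search. We make no claim about adaptive or polynomial time procedures.

## Appendix

We take $\sigma=1$ and use the following standard facts.

**(F1)** An $L$-Lipschitz function of a standard Gaussian vector exceeds its mean by $x$ with probability at most $e^{-x^2/(2L^2)}$.

**(F2)** The extreme singular values of an $n\times k$ Gaussian design, with $2\le k\le n$, satisfy $\mathbf E\sigma_{\min}\ge1-\sqrt{k/n}$ and $\mathbf E\sigma_{\max}\le1+\sqrt{k/n}$ [10]. Also, by [11, Proposition A.3],
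$$\mathbf P(\sigma_{\min}\le u)\le\Big(\frac{enu}{n-k+1}\Big)^{n-k+1}.$$

**(F3)** We have $\mathbf P(\chi^2_m\ge2m+3x)\le e^{-x}$. With $I(v)=(v-1-\log v)/2$, Chernoff's bound gives $\mathbf P(mI(\chi^2_m/m)\ge x)\le2e^{-x}$.

### Proof of Theorem 1

We use positivity in the Fourier domain, in the spirit of the linear programming bounds of coding theory. Because the support is drawn without replacement, we need the following inequality. Its proof uses the barrier method of [12, 13]; see also [14].

**Lemma 2.** *Let $s\ge2$ be even and $r=\sqrt{s/p}\le1/4$. For $x\in[-1,1]^p$ with mean $\bar x$,*
$$\binom ps^{-1}\sum_{|T|=s}\prod_{j\in T}x_j\ \ge\ (\bar x/2)^s-(9r)^s.$$

*Proof.* Put $y_j=x_j-\bar x$ and $q_0(u)=\prod_j(u+y_j)$. The left side equals $Q(\bar x)$, where $Q$ is the monic multiple of $q_0^{(p-s)}$. The polynomial $Q$ has $s$ real roots. We show that they lie in $[-3r,3r]$.

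Let $q$ be real-rooted of degree at least 2. Suppose that $u$ exceeds all its roots and that $q'(u)/q(u)\le1/\alpha$. Then $v=u-\alpha$ also exceeds all roots of $q$, and hence those of $q'$. To the right of the roots, $H=q/q'$ is concave, being proportional to a harmonic mean of positive affine functions. Since $H'=1-Hq''/q'$,
$$\alpha\le H(u)\le H(v)+\alpha H'(v)=H(v)+\alpha-\alpha H(v)\frac{q''(v)}{q'(v)}.$$
Thus $q''(v)/q'(v)\le1/\alpha$, and the hypothesis passes from $(q,u)$ to $(q',u-\alpha)$.

Start from $q_0$ and $u=1/r\ge4$. We have $|y_j|\le2$, $\sum y_j=0$ and $\sum y_j^2\le p$, so
$$\frac{q_0'(u)}{q_0(u)}=\sum_j\Big(\frac1u-\frac{y_j}{u^2}+\frac{y_j^2}{u^2(u+y_j)}\Big)\le\frac pu(1+2r^2)=:\frac1\alpha .$$
After $p-s$ steps, all roots of $Q$ lie below $u-(p-s)\alpha=3r/(1+2r^2)$. Replacing $y$ by $-y$ gives the bound on the other side.

If $|\bar x|\ge6r$, then $Q(\bar x)\ge(\bar x/2)^s$. If $|\bar x|<6r$, then $Q(\bar x)\ge-(6r)^s$, because $Q\ge0$ outside $[-3r,3r]$ and $|Q|\le(6r)^s$ inside. In this case $-(6r)^s\ge(\bar x/2)^s-(9r)^s$. ∎

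Let $\omega\sim\mathcal N(0,\lambda\mathbb I_n)$, with expectation $\mathbf E^\lambda$. Put $x_j(\omega)=\cos(a\,\omega^\top X_j)$ and $f=p^{-1}\sum_jx_j$. We have $e^{-\lambda\|X\beta\|^2/2}=\mathbf E^\lambda e^{i\omega^\top X\beta}$. Averaging over signs and supports and applying Lemma 2,
$$Z_X(\lambda)=\mathbf E^\lambda\Big[\binom ps^{-1}\sum_{|T|=s}\prod_{j\in T}x_j\Big]\ge2^{-s}\,\mathbf E^\lambda f^s-(81s/p)^{s/2}.$$

Set $v=1/(1+\lambda\rho_n)$, so that $\lambda vsa^2=n(1-v)$. By Jensen's inequality and $\|X\|_F^2\le p$,
$$\mathbf E^{\lambda v}f=\frac1p\sum_je^{-\lambda va^2\|X_j\|^2/2}\ge e^{-n(1-v)/(2s)}.$$
Let $L$ be the density of $\mathcal N(0,\lambda v\mathbb I_n)$ with respect to $\mathcal N(0,\lambda\mathbb I_n)$. A Gaussian integral and $\log(1+x)\ge x-x^2/2$ give
$$\big(\mathbf E^\lambda L^{s/(s-1)}\big)^{-(s-1)}=v^{n/2}\Big(1+\frac{1-v}{s-1}\Big)^{n(s-1)/2}\ge v^{n/2}e^{n(1-v)/2-n/(2s)}.$$
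Since $s$ is even, Hölder's inequality yields
$$\mathbf E^\lambda f^s\ge\big(\mathbf E^\lambda[fL]\big)^s\big(\mathbf E^\lambda L^{s/(s-1)}\big)^{-(s-1)}\ge v^{n/2}e^{-n/(2s)}.\qquad∎$$

### Proof of Theorem 2 and Corollary 1

Let $|S|=s$ and $G_S=X_S^\top X_S$. The class $\Omega^p_{s,a}$ contains arbitrarily large cubes of $\mathbb R^S$. By translation equivariance, their minimax risks tend to the minimax risk over $\mathbb R^S$. Hence
$$\phi_X(s,a)\ge\max_{|S|=s}\operatorname{tr}G_S^{-1},\tag{5}$$
with the value $\infty$ if some $G_S$ is singular. This covers $n<s$.

Let $s\le n\le p$. The sum $\sum_S\det G_S$ is the $s$-th elementary symmetric function of the eigenvalues of $XX^\top$. By Maclaurin's inequality, it is at most $\binom ns(p/n)^s$. So some $S$ satisfies
$$\det G_S\le\prod_{k=0}^{s-1}\frac{1-k/n}{1-k/p}\le\exp\Big(-\frac{s(s-1)}2\Big(\frac1n-\frac1p\Big)\Big).$$
The first bound follows from $\operatorname{tr}G_S^{-1}\ge s(\det G_S)^{-1/s}$.

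For the second bound, choose $\lambda$ with $1+\lambda\rho_n=e^z$. The first term in Theorem 1 is then at least $(162s/p)^{s/2}$, which is at least twice the second term. Therefore
$$Z_X(\lambda)\ge2^{-s-1}e^{-n/(2s)-nz/2}\ge e^{-n(z+3)/2}.$$
So some $s$-sparse $\beta$ has $\lambda\|X\beta\|^2\le n(z+3)$ and $\lambda\|\beta\|^2=n(e^z-1)$. Now apply (5) to its support.

For the corollary, we may assume that $s$ is even, by monotonicity. If $n/s$ is bounded along a subsequence, the first two assertions of Theorem 2 exclude exact estimation. If $s\le n\le(1-\epsilon)s\ell/\log s$ along a subsequence, then eventually $z\ge(1+\epsilon/2)\log s$, and $\phi_X/s\to\infty$ along it. ∎

### Proof of Lemma 1

Consider the tilted prior $\mu(\beta)=\pi(\beta)e^{-\lambda\|X\beta\|^2/2}/Z_X(\lambda)$, and put $u=\mathbb E_\mu\|X\beta\|^2/n$. Then
$$0\le \mathrm{KL}(\mu\|\pi)=-\frac{n\lambda u}{2}-\log Z_X(\lambda)\le\frac n2(z-\lambda u).\tag{6}$$
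In particular $u\le z/\lambda$.

Let $\mathbb P$ be the law of $(\beta,Y)$ when $\beta\sim\mu$, and let $\mathbb Q=\pi\otimes\mathcal N(0,(1+u)\mathbb I_n)$. By the chain rule,
$$\mathrm{KL}(\mathbb P\|\mathbb Q)=\mathrm{KL}(\mu\|\pi)+\frac n2\log(1+u)\le\frac n2J(\lambda,z).$$
Let $B=\{|\hat S\triangle S_\beta|\le\theta s\}$. Under $\mathbb Q$, the support is uniform and independent of $\hat S$, so
$$\mathbb Q(B)\le\Big(\frac{ep}{\theta s}\Big)^{\theta s}\binom ps^{-1}\le e^{-(1-\theta-o(1))s\ell}.$$
Data processing gives $\mathbb P(B)\log(1/\mathbb Q(B))\le\mathrm{KL}(\mathbb P\|\mathbb Q)+\log2$. Thus
$$\mathbb P(B)\le \frac{J(\lambda,z)}{2c(1-\theta)}+o(1),$$
which is below $1-\theta$ for small $\theta$. The risk bound follows by taking $\hat S=\{j:|\hat\beta_j|>a/2\}$, for which $\|\hat\beta-\beta\|^2\ge a^2|\hat S\triangle S_\beta|/4$. ∎

### Proof of Theorem 3

We may assume that $s$ is even. Choose $\lambda\in(\lambda_c,1)$ with $z_0:=\log(1+\lambda\rho)<c$. Since $s\to\infty$ and $s=o(n)$, Theorem 1 gives, uniformly over $\mathcal X_{n,p}$ and for large $p$,
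$$Z_X(\lambda)\ge e^{-n(z_0+o(1))/2}-e^{-n(c+o(1))/2}\ge e^{-nc/2}.$$
As $J(\lambda,c)<2c$, Lemma 1 applies. ∎

### Two lemmas on Gaussian designs

Let $\kappa_k=\min_{|A|=k}\sigma_{\min}(X_A)$.

**Lemma 3.** *Assume $n/s\to\infty$ and $c_n\le(\log s)/(2+\epsilon)$ for a fixed $\epsilon>0$. With probability $1-e^{-\Omega(n)}$,*
$$\kappa_k\ge\tfrac14e^{-(1+o(1))c_nk/s}\ \text{ for }k\in\{s,2s\},\qquad\max_{|A|=2s}\sigma_{\max}(X_A)\le3+3\sqrt{c_n}.$$
*With probability tending to one, $\max_{|S|\le s}\operatorname{tr}G_S^{-1}\le(1+o(1))s$ and $\phi_X(s,a)\ge(1-o(1))s$.*

*Proof.* For $k\in\{s,2s\}$ and large $p$, (F2) and a union bound give
$$\mathbf P(\kappa_k\le u)\le e^{k(\ell+1)}(3u)^{n-k+1}.\tag{7}$$
This proves the bound on $\kappa_k$. The bound on $\sigma_{\max}$ follows from (F1), (F2) and a union bound.

Fix $\eta\in(0,1)$ and put $j=\lceil16(c_n+1)/\eta^2\rceil=O(\log s)$. For $|S|=s$, consider the minimum of $\|X_SO\|_F$ over $s\times j$ matrices $O$ with orthonormal columns. It is an $n^{-1/2}$-Lipschitz function of $\sqrt nX_S$, and its mean is at least $\sqrt j(1-\sqrt{s/n})$. By (F1), the probability that $X_S$ has $j$ singular values below $1-\eta$ is at most $e^{-nj\eta^2/8}$. After a union bound, all $S$ satisfy
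$$\operatorname{tr}G_S^{-1}\le\frac{s}{(1-\eta)^2}+\frac j{\kappa_s^2}=\frac{s}{(1-\eta)^2}+o(s)$$
with probability tending to one. Smaller sets have smaller traces, and $\eta$ is arbitrary.

Finally, (5) applied to the $s$ shortest columns gives $\phi_X\ge sp/\|X\|_F^2=(1-o(1))s$. ∎

**Lemma 4.** *Assume (2), and let $R(\rho')>(1+4\gamma)c$ with $\gamma>0$. Let $V,T$ be disjoint, with $|T|=k\ge1$ and $|V|+k\le s$. Fix $X_V$ of full rank and $y$ outside its span, and let $X_T$ be a Gaussian design. For large $p$, uniformly in these choices,*
$$\mathbf P\Big(\|b_T^{V\cup T}(y)\|^2\ge\frac{\rho'k}{s}\,\|P^\perp_{V\cup T}y\|^2\Big)\le e^{-(1+4\gamma)k\ell}.$$

*Proof.* Identify the range of $P_V^\perp$ with $\mathbb R^N$, where $N=n-|V|$. Then $W=\sqrt nP_V^\perp X_T$ is a standard Gaussian $N\times k$ matrix. Write $W=O(W^\top W)^{1/2}$, where $O$ is a uniform orthonormal frame independent of $W^\top W$. With $\zeta=O^\top P_V^\perp y$,
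$$\|b_T^{V\cup T}(y)\|^2=n\,\zeta^\top(W^\top W)^{-1}\zeta,\qquad\|P^\perp_{V\cup T}y\|^2=\|P_V^\perp y\|^2-\|\zeta\|^2 .$$
Given $\zeta$, the ratio $\|\zeta\|^2/\zeta^\top(W^\top W)^{-1}\zeta$ has law $\chi^2_{N-k+1}$, by a standard property of Wishart matrices. Hence, with independent chi-square variables,
$$\frac{\|\zeta\|^2}{\|P^\perp_{V\cup T}y\|^2}\overset d=\frac{\chi^2_k}{\chi^2_{N-k}},\qquad\frac{\|b_T^{V\cup T}(y)\|^2}{\|P^\perp_{V\cup T}y\|^2}\overset d=\frac{n\chi^2_k}{\chi^2_{N-k}\,\chi^2_{N-k+1}}.\tag{8}$$

Let $\nu=n-s$. The probability can only increase if we replace the last two denominators by independent $\chi^2_\nu$ variables, written $\nu v$ and $\nu v'$. Put $h=\rho'k\nu/(sn)$. The event then reads $\chi^2_k\ge\nu hvv'$. Since $I(v)+I(v')\ge2I(\sqrt{vv'})$, it implies
$$\tfrac12\chi_k^2+\nu I(v)+\nu I(v')\ge\nu R(h).$$
Apply the exponential Markov inequality with parameter $\tau=1-1/\ell$. By (F3), $\mathbf Ee^{\tau\nu I(v)}\le2\ell$, so the probability is at most $4\ell^{2+k/2}e^{-\tau\nu R(h)}$. By concavity,
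$$\nu R(h)\ge\frac{\nu^2k}{ns}R(\rho')=(1+o(1))\,k\ell\,\frac{R(\rho')}c.\qquad∎$$

### Proof of Theorem 4(i)

By Lemma 3, there are constants $\kappa,K>0$, depending only on $c$, such that with probability $1-e^{-\Omega(n)}$,
$$\kappa\|h\|\le\|Xh\|\le K\|h\|\quad\text{for all $2s$-sparse }h.\tag{9}$$
Fix $\rho'\in(\rho_+(c),\rho)$ and $\gamma>0$ with $R(\rho')>(1+4\gamma)c$. Let $C_1\ge1$ be the constant obtained in Step 2, which depends only on $c$ and $\rho$. The small constants $\epsilon,\eta$ are chosen in Step 3. Set
$$M=\lceil\max(C_1,\,3+2/\gamma)\rceil,\qquad k_1=\lceil s/\ell^{3/2}\rceil .$$

The error probability for one support is too large for a direct union bound over supports. Instead, we show that each support has a small set of exceptional columns, outside which large groups of spurious variables are unlikely. The argument is reminiscent of list decoding proofs for random linear codes.

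**Step 1: exceptional columns.** Fix $S$ with $|S|\le s$. Let $U\supseteq S$ with $|U|\le Ms$, and let $T\subseteq U^c$ with $k=|T|\in[k_1,s]$. Consider the sets $V\subseteq U$ such that
$$|V|\le s-k,\qquad|V\triangle S|\le C_1k.$$
For each such $V$, fix an $\eta a\sqrt k$-net of the ball of radius $C_1a\sqrt k$ in $\mathbb R^{S\setminus V}$, with at most $(3C_1/\eta)^{C_1k}$ points.

Let $E(U,T,\xi)$ be the event that the inequality of Lemma 4 holds for some such $V$ and some $y=P_S^\perp\xi+Xg$ with $g$ in the net. This event depends only on $X_{U\cup T}$ and $\xi$.

Since $s/k\le\ell^{3/2}$, there are $e^{O(k\log\ell)}$ pairs $(V,g)$, and $\binom pk\le e^{(1+\gamma)k\ell}$. Almost surely, each $y$ lies outside the span of $X_V$. Lemma 4 therefore gives
$$\mathbf P\big(E(U,T,\xi)\mid X_U,\xi\big)\le e^{-(1+3\gamma)k\ell}\le\binom pk^{-1}e^{-2\gamma k\ell}.\tag{10}$$

Call $X$ *good for $S$* if some $U\supseteq S$ with $|U|\le Ms$ satisfies
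$$\mathbf P_\xi\Big(\bigcup_TE(U,T,\xi)\Big)\le e^{-\gamma k_1\ell}.\tag{11}$$
Take independent copies $\xi_1,\xi_2,\dots$ of the noise. A *chain* is a sequence $U_0=S$, $U_j=U_{j-1}\cup T_j$, stopped when $|U_j|$ first exceeds $Ms$, such that $E(U_{j-1},T_j,\xi_j)$ holds at every step. A chain adds between $(M-1)s$ and $(M+1)s$ columns, in at most $(M+1)s/k_1$ steps.

If $X$ is not good for $S$, each step can be made with conditional probability greater than $e^{-\gamma k_1\ell}$. Given such an $X$, a chain therefore exists with probability at least $e^{-\gamma(M+1)s\ell}$.

On the other hand, for a prescribed sequence $(T_j)$, we can reveal the blocks $X_{T_j}$ in order and apply (10) at each step. There are at most $2^{(M+1)s}$ sequences of sizes. So the unconditional probability that a chain exists is at most $2^{(M+1)s}e^{-2\gamma(M-1)s\ell}$. Comparing the two bounds,
$$\mathbf P(X\text{ is not good for }S)\le2^{(M+1)s}e^{-\gamma(M-3)s\ell}\le2^{(M+1)s}e^{-2s\ell}.$$
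There are at most $e^{s(\ell+1)}$ sets $S$, so $X$ is good for all of them with probability tending to one.

From now on, fix such an $X$ that also satisfies (9) and the conclusions of Lemma 3. Fix $\beta\in\Omega^p_{s,a}$, put $S=S_\beta$, and take $U$ as in (11). This set does not depend on the noise. All bounds below are uniform in $\beta$.

**Step 2: the error is controlled by the variables selected outside $U$.** For a set $A$, put
$$k(A)=|A\setminus U|,\qquad m(A)=|A\triangle S|,\qquad w(A)=k(A)\ell+4m(A)\log\ell+s/\ell^2 .$$
Let $\mathcal G$ be the event that the following four conditions hold:

- (a) $\|\xi\|^2\le(1+\epsilon)n$;
- (b) $S$ is admissible;
- (c) $\|(P_{A\cup S}-P_S)\xi\|^2\le4w(A)$ for all $A$ with $|A|\le s$;
- (d) no event $E(U,T,\xi)$ occurs.

Condition (a) fails with probability $e^{-\Omega(n)}$, and (d) fails with probability at most $e^{-\gamma\ell}$. Each $b^S_j(Y)-\beta_j$ is a centered Gaussian variable with variance at most $\kappa^{-2}$. By Markov's inequality, (b) fails with probability at most $2\ell^2e^{-\epsilon^2\kappa^2a^2/2}$. By (F3), (c) fails with probability at most
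$$\sum_{A\ne S}e^{-w(A)}\le e^{-s/\ell^2}\big[(1+e^{-\ell}\ell^{-4})^p(1+\ell^{-4})^{Ms}-1\big]\le e^{-s/\ell^2}\big[e^{(M+1)s/\ell^4}-1\big]\le\frac{M+1}{\ell^2}.$$
Since $a^2\asymp\ell$, we get $\mathbf P(\mathcal G^c)=O(\ell^{-2})$.

Work on $\mathcal G$, and write $A=\hat A$, $k=k(A)$, $m=m(A)$. By (b), $\|P_A^\perp Y\|\le\|P_S^\perp Y\|\le\|\xi\|$. Hence $\hat\beta=b^A(Y)$ by (a). Pythagoras' theorem gives
$$\|(P_{A\cup S}-P_A)Y\|\le\|(P_{A\cup S}-P_S)Y\|=\|(P_{A\cup S}-P_S)\xi\|.$$
By (c), $\|P_AY-P_SY\|^2\le16w(A)$. Both $A$ and $S$ are admissible, so (9) yields
$$(m-2s/\ell^2)\frac{a^2}4\le\|b^A(Y)-b^S(Y)\|^2\le\frac{16}{\kappa^2}w(A).$$
As $a^2\asymp\ell\gg\log\ell$, the term $4m\log\ell$ can be absorbed on the left. We obtain, with $C_1$ depending only on $c$ and $\rho$,
$$m\le C_1\max(k,s/\ell^2),\qquad\|b^A(Y)-b^S(Y)\|\le C_1a\sqrt{\max(k,s/\ell^2)}.\tag{12}$$

**Step 3: on $\mathcal G$ we have $k<k_1$.** Suppose that $k\ge k_1$. Put $T=A\setminus U$ and $V=A\cap U$, and let $g_0$ be the restriction of $b^S(Y)$ to $S\setminus V$. By (12), $V$ is one of the sets of Step 1, and $g_0$ lies within $\eta a\sqrt k$ of a net point $g$.

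The vectors $Y$ and $P_S^\perp\xi+Xg_0$ differ by an element of the span of $X_V$. When regressed on $X_A$, they have the same residual and the same coefficients on $T$. For $y=P_S^\perp\xi+Xg$, the admissibility of $A$, condition (a) and (9) then give
$$\|b^A_T(y)\|\ge a\sqrt k\Big[(1-\epsilon)\sqrt{1-\ell^{-1/2}}-\frac{K\eta}\kappa\Big],\qquad\|P_A^\perp y\|\le\sqrt n\big[\sqrt{1+\epsilon}+K\eta\sqrt{\rho_n}\big].$$
Here $a^2k/n=\rho_nk/s$, and $\rho>\rho'$. If $\epsilon$ and $\eta$ are small enough, these inequalities imply $E(U,T,\xi)$. This contradicts (d).

**Step 4: the risk.** On $\mathcal G$ we have $k<s/\ell^{3/2}$, so (12) gives
$$\|\hat\beta-b^S(Y)\|^2=O(s/\sqrt\ell)=o(s).$$
Moreover, $\mathbf E_\beta\|b^S(Y)-\beta\|^2=\operatorname{tr}G_S^{-1}\le(1+o(1))s$.

For every outcome, (4) and (9) give $\|\hat\beta-\beta\|\le(2\|\xi\|+\sqrt{2n})/\kappa$. The contribution of $\mathcal G^c$ to the risk is thus at most a constant times
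$$n\,\mathbf P(\mathcal G^c)+\mathbf E\big[\|\xi\|^2\mathbf 1(\|\xi\|^2>2n)\big]=O(s/\ell)+o(1).$$
So the maximal risk is at most $(1+o(1))s$. The matching lower bound is in Lemma 3. ∎

### Proof of Theorem 4(ii)

Under (9), $\|\tilde\beta-\beta\|\le2\|\xi\|/\kappa$, so $\phi_X\le4n/\kappa^2=O(s\ell)$.

For the lower bound, write $\rho=d(1+d)$, and put $\lambda=1/(1+d)$ and $Z=Z_X(\lambda)$. Then $\mathbf E_XZ=(1+\lambda\rho_n)^{-n/2}$, and $\lambda\rho_n\to d$. For independent $\beta,\beta'\sim\pi$, a Gaussian integral gives
$$\frac{\mathbf E_XZ^2}{(\mathbf E_XZ)^2}=\mathbb E\exp\Big(n\,\psi\Big(\frac{\beta^\top\beta'}{sa^2}\Big)\Big),\qquad\psi(x)=-\frac12\log\Big(1-\frac{x^2\lambda^2\rho_n^2}{(1+\lambda\rho_n)^2}\Big).$$
The function $\psi$ is even and convex, with $\psi(0)=0$, and
$$\psi(1)\to\log(1+d)-\tfrac12\log(1+2d)\le R(\rho)<c.$$
For large $p$, the exponent is therefore at most $\ell H$, where $H=|S_\beta\cap S_{\beta'}|$. Hoeffding's comparison of sampling with and without replacement gives $\mathbb Ee^{\ell H}\le(1+se^\ell/p)^s=2^s$. By the Paley–Zygmund inequality,
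$$\mathbf P(Z\ge\mathbf E_XZ/2)\ge2^{-s-2}.\tag{13}$$

Let $F=\sqrt{-\log Z}$, and let $\mu$ be the tilted prior. The non-negativity in (6) gives $\lambda\mathbb E_\mu\|X\beta\|^2\le2F^2$. Hence
$$\|\nabla_XF^2\|_F=\lambda\|\mathbb E_\mu X\beta\beta^\top\|_F\le\sqrt{2\lambda sa^2}\,F.$$
So $F$ is a $\sqrt{\lambda\rho_n/2}$-Lipschitz function of $\sqrt nX$. By (F1) and (13), $F\le\sqrt{\log(2/\mathbf E_XZ)}+O(\sqrt s)$ with probability tending to one. Since $s=o(n)$, for each fixed $z>\log(1+d)$ we have $Z\ge e^{-nz/2}$ with probability tending to one.

Finally, $J(\lambda,z)\le z+\lambda-1-\log\lambda$. The right side tends to $2R(\rho)<2c$ as $z\downarrow\log(1+d)$, so Lemma 1 applies. ∎

### Proof of Theorem 5

Fix $X$ satisfying the conclusions of Lemma 3. For large $p$, (9) holds with $\kappa=8/s$ and $K=s$. Let $\hat S=\{j:|\tilde\beta_j|>a/2\}$, and estimate $\beta$ by $b^{\hat S}(Y)$.

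We have $\|\tilde\beta-\beta\|\le2\|\xi\|/\kappa$, so $\hat S=S_\beta$ whenever $\|\xi\|<2\sqrt n$. For every outcome, $\|\beta_{S_\beta\setminus\hat S}\|\le2\|\tilde\beta-\beta\|$, and therefore
$$\|b^{\hat S}(Y)-\beta\|\le\kappa^{-1}\big(\|\xi\|+K\|\beta_{S_\beta\setminus\hat S}\|\big)\le s^3\|\xi\|.$$
The risk is at most $\operatorname{tr}G_{S_\beta}^{-1}+s^6ne^{-\Omega(n)}\le(1+o(1))s$. The lower bound is in Lemma 3. ∎

### Proof of Proposition 1

Let $\lambda=1/(e^c+1)$. For $x=\lambda u\in[0,c]$,
$$1+u=1+x+xe^c<e^c(1+x)\le e^{c+x}.$$
Thus $J(\lambda,c)<2c$, so $\lambda_c<\lambda$ and $\rho_-(c)>e^{2c}-1$. The inequality $\rho_-\le\rho_+$ follows from Theorems 3 and 4(i).

As $c\to0$, we have $\rho_-=(e^c-1)(e^{2c}-1)/c\sim2c$, and $R(\rho)\sim\rho/2$ near zero. As $c\to\infty$, we have $\lambda_c\sim e^{-c-1}$, and the value of $d$ that corresponds to $\rho_+$ satisfies $1+d\sim e^{c+1/2}$. Both thresholds are therefore equivalent to $e^{2c+1}$. ∎

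### Proof of Proposition 2

Use the estimator (4), adding the condition $\sigma_{\min}(X_A)\ge1-\epsilon$ to the admissibility of a non-empty set. Choose $\rho'\in(\rho_0(c),\rho)$. Take $\epsilon,\eta$ as in Step 3, with $\epsilon$ and $\gamma>0$ so small that
$$\tfrac12\log\big(1+(1-\epsilon)^2\rho'\big)>(1+4\gamma)c.$$
Fix $\beta$ and take $U=S=S_\beta$. The new admissibility condition fails for $S$ with probability $e^{-\Omega(n)}$.

Add the condition $\sigma_{\min}(X_{V\cup T})\ge1-\epsilon$ to the event of Lemma 4 and to $E(U,T,\xi)$. It implies $\|\zeta\|\ge(1-\epsilon)\|b_T^{V\cup T}(y)\|$. Put $h=(1-\epsilon)^2\rho'k/s$. By the first identity in (8), Chernoff's bound and the concavity of the logarithm, the modified event of Lemma 4 has probability at most
$$\mathbf P(\chi^2_k\ge h\chi^2_\nu)\le\ell^{k/2}(1+\tau h)^{-\nu/2}\le e^{-(1+4\gamma)k\ell}.$$
So (10) still holds. Summing it over $T$ shows that (d) fails with probability $O(e^{-2\gamma\ell})$ under the joint law of $(X,\xi)$.

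Steps 2 to 4 now apply on the event (9), with $\mathbf E_X\operatorname{tr}G_S^{-1}=n|S|/(n-|S|-1)$. Off that event, the error is at most $(2\|\xi\|+\sqrt{2n})/\kappa_{2s}$. By (7), $\mathbf E\kappa_{2s}^{-4}=O(1)$, so the Cauchy–Schwarz inequality bounds this contribution by $ne^{-\Omega(n)}$. ∎
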